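# Learning Invariant Representations without Groups: Dimension-Free Guarantees for Warped Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel warping builds invariance into a representation from directional derivatives at sample points, and it needs no group of transformations. Sharp statistical guarantees for invariance, however, usually rest on a known group action or a structured differential operator. We show that for the Gaussian kernel such structure is unnecessary. Suppose the data are a bounded, fixed-degree polynomial image of a law on a sphere whose density is bounded above and below. Suppose also that the invariant directions cover all but $r$ dimensions at each point, with an *arbitrary measurable* dependence on the point. From one direction at each of $m$ unlabeled points, warping and kernel PCA produce $O((\log m/\log\log m)^r)$ features that approximate every invariant function of unit RKHS norm with squared error $m^{-1+o(1)}$. No constant depends on the dimension. In the worst case, the resulting label complexity is optimal up to constants and the exponent of $m$ is optimal. For Sobolev kernels, measurable invariances may give no gain at all. The proof rests on a new dimension-free Poincaré inequality for polynomials along arbitrary fields of subspaces.

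## 1 Introduction

Prior knowledge often takes the form of directions in which a predictor should not change. Tangent propagation penalizes the derivatives in these directions [1]. In a reproducing kernel Hilbert space (RKHS) such derivatives are bounded linear functionals [2], and they can be used to extract features [3, 4]. Extending the point cloud kernel of [5], Ma, Ganapathiraman and Zhang [6] absorbed them into a *warped* kernel. Their aim was to learn representations from invariances that form no group and are known only at the data. They observed that warping lowers the trace of the Gram matrix, but did not determine how many features or labels it saves.

For groups this question is well understood. Finite groups multiply the effective sample size [7, 8], and [7] also treats stability under sets of permutations. A compact Lie group replaces the dimension in the Sobolev rate by that of the quotient [9]. Exact invariance under a compact group can be enforced in polynomial time [10]. These analyses use transformations that act on the whole domain.

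A second line of work regularizes kernel regression with a differential operator [11]. Its explicit rates mainly concern constant coefficients in a fixed dimension [12, 13]. The closest result to ours is [13], which allows finitely many noisy derivative observations. It assumes a decomposition of the covariance operator into parts that the differential operator does and does not detect, and verifies this assumption for partial Laplacians and the full gradient. Guarantees for augmentation-based representations are similarly expressed through the spectrum of an augmentation operator [14].

The difficulty in the setting of [6] is that this spectrum is unknown. A measurable field of directions need not have orbits, a quotient space, or even integral curves. It is therefore unclear whether it reduces the complexity of learning at all. For Sobolev kernels we show that it need not (§5).

The goal of this paper is to prove that for the Gaussian kernel, and the data model of §2, it always does. If the invariances leave at most $r$ free directions at each point, then the warped kernel learns with the label complexity of an $r$-dimensional problem, whatever the dimension of the data (§3). Our main tool is a Poincaré inequality that holds along every measurable field of subspaces (§4). Matching lower bounds are given in §5, and all proofs are in the appendices.

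## 2 Preliminaries

Let $\sigma$ be the uniform probability measure on the unit sphere $S^d\subset\mathbb R^{d+1}$. Let $\mathcal P_D(S^d)$ be the space of real polynomials of degree at most $D$, restricted to $S^d$. Gradients of functions on a sphere are tangential, and $J_G$ denotes the Jacobian of a map $G$.

**Kernels.** Let $k$ be a kernel on $\mathbb R^{d'}$ with RKHS $\mathcal H$. We assume that every $f\in\mathcal H$ extends to an entire function, and that for some finite function $M$,
$$|f(\zeta)|\le M(\rho)\|f\|_{\mathcal H}\qquad(\zeta\in\mathbb C^{d'},\ |\zeta|\le\rho).\tag{1}$$
Put $\varepsilon_D=\inf_{\rho\ge4}M(\rho)(2/\rho)^D$.

For the Gaussian kernel of bandwidth $s$, the functions
$$e^{-|x|^2/2s^2}\,x^\alpha\big/\big(s^{|\alpha|}\sqrt{\alpha!}\big)\tag{2}$$
form an orthonormal basis of $\mathcal H$ [15]. By Cauchy–Schwarz, (1) holds with $M(\rho)=e^{\rho^2/s^2}$. Taking $\rho=4\sqrt D$ gives $\varepsilon_D^2\le(C_s/D)^D$.

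**Data.** We assume $x=G(w)$, where $w\in S^d$ has a density with values in $[1/\kappa,\kappa]$. The map $G$ is polynomial of degree at most $p$ and sends $S^d$ into the unit ball of $\mathbb R^{d'}$. The law of $x$ is denoted by $\mu$. This model covers spheres, balls, ellipsoids and their polynomial images. The learner knows neither $G$ nor $w$.

### 2.1 Invariances as fields of subspaces

Fix $r\ge1$. An *$r$-field* is a measurable choice of subspaces $V(w)\subseteq T_wS^d$ of codimension at most $r$. Let $Q(w)$ be the orthogonal projection onto $V(w)$.

Each unlabeled point $x$ comes with one random direction $v\in\mathbb R^{d'}$, with $|v|\le1$. We assume that for some $r$-field,
$$\mathbb E[vv^\top\mid w]\ \succeq\ \frac1{\kappa d}\,J_G(w)Q(w)J_G(w)^\top.\tag{3}$$
For example, (3) holds when $x=w$ and $v$ is a uniform unit vector in $V(x)$. We call $f$ *invariant* if $\langle\nabla f(x),v\rangle=0$ almost surely. No continuity or integrability is required of the field.

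**Warping.** Given i.i.d. pairs $(x_i,v_i)_{i\le m}$, let $z_i\in\mathcal H$ represent the functional $f\mapsto\langle\nabla f(x_i),v_i\rangle$. Define
$$\|f\|_\circ^2=\|f\|_{\mathcal H}^2+\sum_{i=1}^m\langle z_i,f\rangle_{\mathcal H}^2 .$$
By [6, Theorem 2], this norm has the reproducing kernel
$$k^\circ(x,x')=k(x,x')-z(x)^\top(I+K_z)^{-1}z(x'),$$
where $z(x)=(z_i(x))_i$ and $K_z=(\langle z_i,z_j\rangle_{\mathcal H})_{ij}$.

## 3 Invariant Representations from the Warped Kernel

Let $\mathcal F_N$ be the span of the top $N$ uncentered principal components of $k^\circ$. These are the functions $\sum_ja_jk^\circ(x_j,\cdot)$, where $a$ runs over the top $N$ eigenvectors of $(k^\circ(x_i,x_j))_{ij}$, or over all of them if $N\ge m$. This is a regularized form of the oriented kernel PCA of [3]. For the Gaussian kernel it takes $O(m^2d'+m^3)$ operations. Write
$$N_D=2\binom{2D+r}{r}.$$

**Theorem 1.** *Under the assumptions of §2, let $D\ge1$, $m\ge2$, $0<\beta\le1/2$ and $N=N_{pD}$. With probability at least $1-\beta$, every $f\in\mathcal H$ satisfies*
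$$\inf_{g\in\mathcal F_N}\|f-g\|_{L^2(\mu)}^2\ \le\ C^D\Big(\frac{\log(m/\beta)}m+\varepsilon_D^2\Big)\|f\|_\circ^2 .$$
*The constant $C$ depends only on $r,p,\kappa$ and $M(2)$.*

The proof is in Appendix C. An invariant $f$ has $\|f\|_\circ=\|f\|_{\mathcal H}$, so a single representation serves all invariant tasks.

Now take $n$ further independent labeled examples with $|y|\le1$, and let $f^*(x)=\mathbb E[y\mid x]$. Let $\hat f$ be the Forster–Warmuth predictor on the features $\mathcal F_N$. For labels in $[-1,1]$, its expected square loss exceeds that of the best linear predictor by at most a universal constant times $N/n$ [16].

**Corollary 1.** *Assume the setting of §2 with the Gaussian kernel. Suppose $\|f^*\|_{\mathcal H}\le R$ with $R\ge1$, and $\mathbb E\langle\nabla f^*(x),v\rangle^2\le\eta^2$. Take $D=\lceil2\log m/\log\log m\rceil$ and $N=N_{pD}$. Then for $m\ge C$,*
$$\mathbb E\|\hat f-f^*\|_{L^2(\mu)}^2\ \le\ \frac Cn\Big(\frac{\log m}{\log\log m}\Big)^r+m^{C/\log\log m}\Big(\frac{R^2}m+\eta^2\Big),$$
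*where $C$ depends only on $r,p,\kappa,s$.*

*Proof.* Apply Theorem 1 with $\beta=1/m$. For large $m$ we have $\varepsilon_D^2\le1/m$, and $\mathbb E\|f^*\|_\circ^2\le R^2+m\eta^2$. On the exceptional event, the choice $g=0$ has error at most $1$. ∎

We note three consequences.

First, let $\eta=0$ and $L=\log(R^2/\epsilon)$. Risk $\epsilon$ is reached with
$$n=O\big((L/\log L)^r/\epsilon\big)\ \text{ labels},\qquad m=(R^2/\epsilon)^{1+o(1)}\ \text{ unlabeled pairs}.\tag{4}$$
The norm of the target enters the number of labels only through its logarithm.

Second, no extra unlabeled data are needed for a nearly parametric rate. If $n$ labeled examples carry directions, splitting them in half gives risk $n^{-1+o(1)}$ for invariant targets of bounded norm, uniformly in the dimension.

Third, an error $\eta$ in the invariance costs only $m^{o(1)}\eta^2$, and the learner need not know $\eta$.

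## 4 A Poincaré Inequality along Arbitrary Subspaces

For an $r$-field $V$, define the degenerate Dirichlet form
$$\mathcal D_V(f)=\frac1d\int|Q\nabla f|^2\,d\sigma .$$
When $V$ is the full tangent space, the classical Poincaré inequality gives $\|f\|_2^2\le\mathcal D_V(f)$ for all $f$ orthogonal to the constants. Our main technical result is a counterpart for every $r$-field.

**Theorem 2.** *For each $r\ge1$ there is a constant $C_r$ with the following property. For all $d,D\ge1$ and every $r$-field $V$ on $S^d$, there is a subspace $\mathcal E\subseteq\mathcal P_D(S^d)$ of dimension at most $N_D$ such that*
$$\|f\|_{L^2(\sigma)}^2\le C_r^D\,\mathcal D_V(f)\qquad\text{for all }f\in\mathcal P_D(S^d)\text{ with }f\perp\mathcal E .$$

The qualitative reason is the classical Jacobian criterion: polynomials whose gradients span at most $r$ dimensions have transcendence degree at most $r$ [17]. Versions for Wiener chaos, and quantitative nondegeneracy results for polynomial maps, appear in [18, 19, 20].

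Sampled invariances hold only approximately, so we need a spectral gap that is both free of $d$ and simply exponential in $D$. A loss of $D^{cD}$ would already cost a power of $m$ in Corollary 1. We know of no earlier bound of this kind.

**Remark 1 (Sharpness).** *The order $D^r$ cannot be lowered. If $d\ge r$ and $V$ consists of the tangent vectors whose first $r$ coordinates vanish, then the polynomials in $w_1,\dots,w_r$ form a null space of dimension $\binom{D+r}r$.*

*Exponential dependence on $D$ is also necessary. Let $D\ge3$ be odd and $N=N_D+1$. Let $V(w)$ consist of the tangent vectors that vanish in the coordinate $i\le N$ maximizing $|w_i|$. For $f=\sum_{i\le N}a_iw_i^D$,*
$$|Q\nabla f|^2\le D^2\sum_{i\ne j}a_i^2(w_iw_j)^{D-1}.$$
*As $d\to\infty$, the largest Rayleigh quotient on this $N$-dimensional space is asymptotically at most $D^2N((D-2)!!)^2/(2D-1)!!\le D^2N2^{1-D}$.*

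The proof of Theorem 2, in Appendix B, restricts the polynomials to a subsphere of dimension $O(D)$ and then passes to complex coordinates. There it uses the following result. For a polynomial $P$ on $\mathbb C^q$, let $\|P\|$ be its supremum on the closed unit ball $\mathbb B$.

**Theorem 3.** *Let $E$ be a complex space of polynomials of degree at most $D$ on $\mathbb C^q$, and let $\delta>0$. Suppose there are measurable complex subspaces $V(\zeta)\subseteq\mathbb C^q$ of codimension at most $r$ such that*
$$|\partial_vP(\zeta)|\le|v|\,\big(D|P(\zeta)|+\delta\|P\|\big)\qquad(P\in E,\ \zeta\in\mathbb B,\ v\in V(\zeta)).\tag{5}$$
*If $\dim E>2\binom{D+r}r$, then $\delta\ge C_r^{-D}$, with $C_r$ independent of $q$.*

The proof is in Appendix A. It constructs one affine plane of dimension at most $r$ on which half of $E$ can be read off stably. A uniformly random plane would lose factors like $q^{D/2}$, so the plane is built from points where the elements of $E$ peak.

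## 5 Optimality and the Role of Analyticity

In this section $x$ is uniform on $S^d$, and $v$ is a uniform unit vector in $V(x)$, or zero if $V(x)=\{0\}$. Labels take the values $\pm1$. Parts (a)–(c) concern the Gaussian kernel of a fixed bandwidth.

**Theorem 4.**

*(a) Fix $d\ge r$. There are an $r$-field and a constant $c>0$ such that the following holds for all $R\ge1$ and $\epsilon\le c$. Any estimator with risk at most $\epsilon$ on the invariant targets of norm at most $R$ needs $n\ge c(L/\log L)^r/\epsilon$ labels, even if it knows the field.*

*(b) For each $m$ there is a dimension $d$ with the following property. Consider any procedure that sees $m$ points together with their entire subspaces $V(x_i)$, and returns a function space $\mathcal F$ of dimension at most $m$. Then for some $1$-field and some invariant $f\ne0$,*
$$\mathbb E\inf_{g\in\mathcal F}\|f-g\|_2^2\ge m^{-1-o(1)}\|f\|_{\mathcal H}^2 .$$

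*(c) Every $f\in\mathcal H$ is invariant for some $1$-field. If no directions are observed, the minimax risk over $\|f\|_{\mathcal H}\le1$ is at least $n^{-1/2-o(1)}$ in a suitable dimension $d=d(n)$.*

*(d) Fix $d\ge2$ and an integer $\alpha>d/2+1$. For each $n$ there is a $1$-field for which the invariant functions in the unit ball of the Sobolev space $H^\alpha(S^d)$ have minimax risk at least $c\,n^{-2\alpha/(2\alpha+d)}$, even if the field is known.*

The proof is in Appendix D. Part (a) matches the number of labels in (4), and part (b) matches the exponent of $m$ in Theorem 1. Part (c) shows that one direction per example improves the worst-case rate from $n^{-1/2-o(1)}$ or slower to $n^{-1+o(1)}$. The rate in (d) is the usual one without invariance. Thus finite smoothness cannot replace assumption (1).

**Conclusion.** For the data model of §2, a warped Gaussian kernel reduces learning to dimension $r$ whenever the invariances leave $r$ free directions, with no group and no regularity of the field. We treated first-order invariances and one warping layer, and did not optimize the dependence of the constants on $r$. Higher-order functionals and multi-layer warping are not covered.

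## References

[1] P. Simard, Y. LeCun, J. Denker, B. Victorri. Transformation invariance in pattern recognition: tangent distance and tangent propagation. In *Neural Networks: Tricks of the Trade*, 1998.

[2] X. Zhang, W. S. Lee, Y. W. Teh. Learning with invariance via linear functionals on reproducing kernel Hilbert space. *NIPS*, 2013.

[3] S. Mika, G. Rätsch, J. Weston, B. Schölkopf, A. Smola, K.-R. Müller. Invariant feature extraction and classification in kernel spaces. *NIPS*, 1999.

[4] O. Chapelle, B. Schölkopf. Incorporating invariances in nonlinear support vector machines. *NIPS*, 2001.

[5] V. Sindhwani, P. Niyogi, M. Belkin. Beyond the point cloud: from transductive to semi-supervised learning. *ICML*, 2005.

[6] Y. Ma, V. Ganapathiraman, X. Zhang. Learning invariant representations with kernel warping. *AISTATS*, 2019.

[7] A. Bietti, L. Venturi, J. Bruna. On the sample complexity of learning under invariance and geometric stability. arXiv:2106.07148.

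[8] S. Mei, T. Misiakiewicz, A. Montanari. Learning with invariances in random features and kernel models. *COLT*, 2021.

[9] B. Tahmasebi, S. Jegelka. The exact sample complexity gain from invariances for kernel regression. *NeurIPS*, 2023.

[10] A. Soleymani, B. Tahmasebi, P. Jaillet, S. Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031.

[11] N. Doumèche, F. Bach, G. Biau, C. Boyer. Physics-informed machine learning as a kernel method. *COLT*, 2024.

[12] N. Doumèche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532.

[13] L. Brogat-Motte, J. Bona-Pellissier, G. Meanti, L. Rosasco. Fast learning rates for physics-informed kernel methods. arXiv:2609.18901.

[14] R. Zhai, B. Liu, A. Risteski, Z. Kolter, P. Ravikumar. Understanding augmentation-based self-supervised representation learning via RKHS approximation and regression. arXiv:2306.00788.

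[15] I. Steinwart, A. Christmann. *Support Vector Machines*. Springer, 2008.

[16] J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.* 64, 2002.

[17] R. Ehrenborg, G.-C. Rota. Apolarity and canonical forms for homogeneous polynomials. *European J. Combin.* 14, 1993.

[18] I. Nourdin, D. Nualart, G. Poly. Absolute continuity and convergence of densities for random vectors on Wiener chaos. arXiv:1207.5115.

[19] I. Diakonikolas, D. Kane, V. Kontonis, S. Liu, N. Zarifis. Super non-singular decompositions of polynomials and their application to robustly learning low-degree PTFs. arXiv:2404.00529.

[20] E. Kosov, A. Zhukova. Nondegeneracy and regularity of polynomial pushforwards. arXiv:2608.01516.

[21] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[22] W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS* 89, 1992.

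[23] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[24] A. Rudi, R. Camoriano, L. Rosasco. Less is more: Nyström computational regularization. *NIPS*, 2015.

[25] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A: Proof of Theorem 3

In Appendices A and B, $C$ denotes a constant that depends only on $r$ and may change from line to line. The symbol $\operatorname{avg}$ denotes a normalized integral. Let $\mathbb D$ be the closed unit disc, and let $A_k=\{t\in\mathbb C:4^{-k-1}<|t|\le4^{-k}\}$ for $k\ge0$.

We use three classical facts about a polynomial $F$ of degree at most $D$.

- **(F1)** If $|F|\le1$ on a unit polydisc, then $|F|\le\rho^D$ within distance $\rho\ge1$ of its center. This follows from the maximum principle on lines through the center.
- **(F2)** On a unit polydisc in $\mathbb C^\ell$, we have $\log\sup|F|\le\operatorname{avg}\log|F|+2\ell D$. To see this, factor $F$ in one variable at a time and use $\log(1+|a|)\le\operatorname{avg}_{\mathbb D}\log|t-a|+2$.
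- **(F3)** In one variable, on any disc of radius $\tau$, we have $(\operatorname{avg}|F'/F|^{3/2})^{2/3}\le CD/\tau$ for $F\not\equiv0$. This follows from $F'/F=\sum_j(t-a_j)^{-1}$.

The first lemma propagates smallness away from a hyperplane. It tolerates a set on which the differential inequality is useless, provided that set is thin near the hyperplane.

**Lemma 1.** *Let $U$ be a unit polydisc in $\mathbb C^\ell$ with $\ell\le r+1$. Let $B:\mathbb D\times U\to[1,\infty]$ be measurable. Let $\beta_k$ be the fraction of $A_k\times U$ on which $B>2\cdot3^k$, and put $Y=\sum_k\beta_k^{1/3}$. Suppose a polynomial $F(t,u)$ of degree at most $D$ satisfies*
$$|\partial_tF|\le B\,(|\nabla_uF|+D|F|+\delta)\tag{6}$$
*wherever $B<\infty$. Then*
$$\sup_{\mathbb D\times U}|F|\le e^{CD(1+Y)}\Big(\sup_U|F(0,\cdot)|+\delta\Big).$$

*Proof.* Put $\omega=(|F|^2+\delta^2)^{1/2}$. Integrating along the rays from $t=0$ gives
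$$\operatorname*{avg}_{\mathbb D\times U}\log\omega-\operatorname*{avg}_U\log\omega(0,\cdot)\le\operatorname*{avg}_U\frac1{2\pi}\int_{\mathbb D}\frac{|\partial_tF|}{\omega\,|t|}\,dA(t)\le2\sum_k4^{-k}\operatorname*{avg}_{A_k\times U}\frac{|\partial_tF|}\omega .$$
We split the $k$-th average into two parts. The set $\{B\le2\cdot3^k\}$ contributes at most $C3^kD$, by (6) and by (F3) in each coordinate of $u$. Its complement contributes at most $C4^kD\beta_k^{1/3}$, by Hölder's inequality and (F3) in $t$.

The right side is therefore at most $CD(1+Y)$. Now apply (F2) and $|F|\le\omega$. ∎

We turn to the theorem. Put $N_0=\binom{D+r}r$, and pass to a subspace so that $\dim E=2N_0+1$. Set $V(\zeta)=\mathbb C^q$ for $\zeta\notin\mathbb B$.

**Step 1: peak points.** Choose $2N_0+1$ points of $\mathbb B$ that maximize the modulus of the evaluation determinant of a basis of $E$. Call this set $\Xi$. By Cramer's rule, the associated Lagrange basis $(P_\xi)_{\xi\in\Xi}$ satisfies $\|P_\xi\|=1$. For $I\subseteq\Xi$ let $E_I=\operatorname{span}\{P_\xi:\xi\in I\}$. Then
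$$\|P\|\le(2N_0+1)\max_{\xi\in I}|P(\xi)|\qquad(P\in E_I).\tag{7}$$

**Step 2: a random linear map.** Let $\xi_0,\xi_1,\dots$ be uniform on $\Xi$. Let $\gamma_1,\gamma_2,\dots$ be standard complex Gaussian vectors in $\mathbb C^{r+1}$. All these variables are independent. Set $\tau_i=4^{-k}$ for $2^k\le i<2^{k+1}$, and define
$$Z=\sum_{i\ge1}\tau_i\,\xi_i\gamma_i^\top:\ \mathbb C^{r+1}\to\mathbb C^q .$$
Since $\sum_i\tau_i=2$, the event
$$\|Z\|\le8\sqrt{r+1}\tag{8}$$
has probability at least $3/4$.

Let $U=(2,0,\dots,0)+\mathbb D^{r+1}$, so that $1\le|u|\le\sqrt{r+9}$ on $U$. Let $c=1/(9(r+9))$. For $(t,u)\in\mathbb D\times U$ put
$$\zeta(t,u)=c\,(t\xi_0+Zu),\qquad B(t,u)=1+\inf\{|b|:\ \xi_0-Zb\in V(\zeta(t,u))\},$$
with $\inf\emptyset=\infty$. On the event (8) we have $\zeta(t,u)\in\mathbb B$ and $c\|Z\|\le1$.

**Lemma 2.** *For this $B$, the fractions of Lemma 1 satisfy $\mathbb E\beta_k\le C(8/9)^k$.*

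*Proof.* The argument uses the exchangeability of leverage scores, a device familiar from matrix sampling [21].

Fix $k$ and $u\in U$. Put $\tau_0=4^{-k}$ and $g_i=\gamma_i^\top u$ for $i\ge1$. Let $g_0$ be an independent copy of $g_1$. The uniform law on $A_k$ has density at most $C$ with respect to the law of $\tau_0g_0$. So it suffices to bound $\mathbb P(B>2\cdot3^k)$ at $t=\tau_0g_0$. For this $t$,
$$\zeta=c\sum_{i\ge0}\tau_ig_i\xi_i .$$

Let $T:\mathbb C^q\to\mathbb C^r$ be linear with kernel $V(\zeta)$. The matrix with columns $\tau_iT\xi_i$, $i\ge0$, has square-summable rows. Factor it as $AW$, where $W$ has $\rho\le r$ orthonormal rows spanning its row space. Let $w_i$ be the columns of $W$ and $\lambda_i=|w_i|^2$.

The $\lambda_i$ are the diagonal entries of the projection onto the row space. Hence they do not depend on the choice of $T$ or $W$, and $\sum_i\lambda_i\le r$. There are $2^k+1$ indices with weight $4^{-k}$. Their pairs $(\xi_i,g_i)$ are exchangeable, and permuting them leaves $\zeta$ unchanged. Therefore
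$$\mathbb E\lambda_0\le r2^{-k}.\tag{9}$$

Let $O$ be an $(r+1)\times r$ matrix whose columns are orthonormal and Hermitian-orthogonal to $u$. The rows $\gamma_i^\top O$ are independent standard Gaussians, independent of all the pairs $(\xi_i,g_i)$. Condition on these pairs. Then
$$\Gamma=\sum_{i\ge1}w_i\gamma_i^\top O$$
is a $\rho\times r$ matrix with independent Gaussian columns of covariance $I-w_0w_0^*$.

Suppose $\Gamma b'=w_0/\tau_0$. Then $TZOb'=A\Gamma b'=T\xi_0$, and so $B\le1+|b'|$. If $\rho=0$ we may take $b'=0$. If $\rho\ge1$ and $\lambda_0\le1/2$, whiten $\Gamma$ and use unitary invariance. The solution of least norm satisfies
$$\tau_0^2|b'|^2=\frac{\lambda_0}{(1-\lambda_0)\chi}\le\frac{2\lambda_0}\chi .$$
Here $\chi$ is distributed as the squared distance from one row of a standard complex Gaussian $\rho\times r$ matrix to the span of the other rows. Thus $\chi\sim\mathrm{Gamma}(r-\rho+1)$, and $\mathbb P(\chi<a)\le a$ for all $a>0$.

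The event $B>2\cdot3^k$ forces $|b'|>3^k$. By (9),
$$\mathbb P(B>2\cdot3^k)\le\mathbb P(\lambda_0>\tfrac12)+2\,(16/9)^k\,\mathbb E\lambda_0\le4r(8/9)^k.\qquad∎$$

**Step 3: reduction to $r+1$ variables.** Lemma 2 and Jensen's inequality give $\mathbb EY\le C_1$, with $C_1$ depending only on $r$. By Markov's inequality we can fix $Z$ satisfying both (8) and $\mathbb E[Y\mid Z]\le2C_1$. Let $I$ be the set of values of $\xi_0$ for which $Y\le4C_1$. It contains at least half of $\Xi$, so $|I|\ge N_0+1$.

Let $\xi_0\in I$, and let $P\in E$ have $\|P\|=1$. Put $F(t,u)=P(\zeta(t,u))$. Where $B<\infty$, let $b$ attain the infimum defining $B$. The vector $v=c(\xi_0-Zb)$ lies in $V(\zeta)$, and
$$|v|\le B,\qquad \partial_vP=\partial_tF-b\cdot\nabla_uF .$$
So (5) implies (6). Since $P(\xi_0)=F(1/c,0)$, fact (F1) and Lemma 1 give
$$|P(\xi_0)|\le C^D\Big(\sup_{u\in U}|P(cZu)|+\delta\Big).$$
Combining this with (7) and $2N_0+1\le C^D$, we obtain
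$$1\le C^D\Big(\sup_{u\in U}|P(cZu)|+\delta\Big)\qquad(P\in E_I,\ \|P\|=1).\tag{10}$$

**Step 4: reduction to $r$ variables.** For each $x\in\mathbb C^{r+1}$, the subspace $Z^{-1}V(cZx)$ has codimension at most $r$. Choose measurably a unit vector $\nu(x)$ in it.

Let $O$ now be a Haar-random unitary matrix of size $r+1$, and let $a$ be independent and uniform on $\mathbb D$. For $(t,u)\in\mathbb D\times\mathbb D^r$ put
$$x(t,u)=O(a+t,u),\qquad B'(t,u)=1\big/\big|\big(O^*\nu(x(t,u))\big)_1\big| .$$
Then $|x(t,u)|\le\sqrt{r+4}$, so $cZx(t,u)\in\mathbb B$. Let $P\in E$ have norm $1$. Applying (5) with $v=cZ\nu$ shows that $\tilde F(t,u)=P(cZx(t,u))$ satisfies (6) with $B'$ in place of $B$.

For fixed $t$ and $O$, and uniform $(a,u)$, the point $x(t,u)$ has density at most $1$ on the ball of radius $\sqrt{r+4}$. For a fixed unit vector $\nu$ we have $\mathbb P(|(O^*\nu)_1|^2<\theta)\le r\theta$. By Fubini's theorem, the fractions for $B'$ satisfy $\mathbb E\beta_k\le C9^{-k}$.

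We can therefore fix $(O,a)$ for which the sum $Y$ belonging to $B'$ is at most $C$. This choice does not depend on $P$. By (F1) and Lemma 1,
$$\sup_{u\in U}|P(cZu)|\le C^D\Big(\sup_{\mathbb D^r}|\tilde F(0,\cdot)|+\delta\Big).\tag{11}$$

The map $P\mapsto\tilde F(0,\cdot)$ is linear. Its values are polynomials of degree at most $D$ in $r$ variables, which form a space of dimension $N_0<\dim E_I$. So some $P\in E_I$ of norm $1$ has $\tilde F(0,\cdot)\equiv0$. For this $P$, (10) and (11) give $1\le C^D\delta$. ∎

## Appendix B: Proof of Theorem 2

Let $N=N_D+1$ and $\delta>0$. Suppose $E\subseteq\mathcal P_D(S^d)$ has dimension $N$ and $\mathcal D_V(f)\le\delta^2\|f\|_2^2$ on $E$. We show that $\delta\ge C^{-D}$. By the min–max principle this proves the theorem, with $\mathcal E$ spanned by the lowest $N_D$ eigenfunctions of $\mathcal D_V$. (If $\dim\mathcal P_D(S^d)\le N_D$, take $\mathcal E$ to be the whole space.)

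Let $\Phi=(f_1,\dots,f_N)$ be an orthonormal basis of $E$, and put $q=4D+r-1$. Write $\mathrm{sv}_j$ for the $j$-th largest singular value, and $J_S\Phi$ for the tangential Jacobian of $\Phi$ on a subsphere $S$. Every sphere carries its uniform probability measure.

By rotation invariance, the reproducing kernel of $\mathcal P_j(S^\ell)$ in $L^2$ is constant on the diagonal. Hence
$$\|g\|_\infty^2\le\dim\mathcal P_j(S^\ell)\,\|g\|_2^2\le2^{j+\ell+1}\|g\|_2^2\qquad(g\in\mathcal P_j(S^\ell)).\tag{12}$$

**Lemma 3.** *There is a great subsphere $S$ of dimension $\min(d,q)$ such that*

*(i) $\int_S|\Phi|^2\le5N$;*

*(ii) $\int_S\mathrm{sv}_{r+1}(J_S\Phi)^2\le5qN\delta^2$;*

*(iii) $1\le C^D(\|f\|_{L^2(S)}+\delta)$ for every $f\in E$ with $\|f\|_{L^2(\sigma)}=1$.*

*Proof.* For a great subsphere $S'$ and $w\in S'$, let $\Pi'$ be the projection onto $V(w)\cap T_wS'$. This subspace has codimension at most $r$ in $T_wS'$. Put
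$$h_{S'}(w)^2=\sum_i|\Pi'\nabla f_i(w)|^2 .$$
Then $\mathrm{sv}_{r+1}(J_{S'}\Phi)\le h_{S'}$.

Suppose $S'$ is uniformly random of dimension $\ell$, and $w$ is uniform on $S'$. Given $w$, the space $T_wS'$ is a uniform $\ell$-dimensional subspace of $T_wS^d$. Also $|\Pi'\nabla f_i|$ is at most the length of the projection of $Q\nabla f_i$ onto $T_wS'$. Hence
$$\mathbb E\,h_{S'}(w)^2\le\ell\sum_i\mathcal D_V(f_i)\le\ell N\delta^2.\tag{13}$$
If $d\le q$, the choice $S=S^d$ proves the lemma. Assume from now on that $d>q$.

*A rotating family of subspheres.* Let $e_0,\dots,e_{q+1}$ be a uniformly random orthonormal frame, and let $S^+$ be the unit sphere of its span. For $t\in[0,\pi]$ and $u\in S^q$ put
$$e(t)=e_0\cos t+e_{q+1}\sin t,\qquad w(t,u)=u_0e(t)+\sum_{i=1}^qu_ie_i .$$
The spheres $S_t=w(t,S^q)$ cover $S^+$. We will take $S=S_0$. At $w=w(t,u)$ there is an orthogonal decomposition $T_wS^+=T_wS_t\oplus\mathbb R\dot e(t)$.

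Let $\Pi^+$ be the projection onto $V(w)\cap T_wS^+$. Put $B=1/|\Pi^+\dot e(t)|$ and $h=h_{S^+}(w)$. Fix $(t,u)$ and condition on $S^+$ and $w$. Then $\dot e(t)$ is a uniform unit vector in $T_wS^+$, and $\Pi^+$ has rank at least $4D$. So $B^{-2}$ stochastically dominates a $\mathrm{Beta}(2D,r/2)$ variable, and
$$\mathbb EB^{2D}\le\prod_{i=1}^D\frac{2D+r/2-i}{2D-i}\le e^{r/2}.\tag{14}$$

*A differential inequality.* Let $f\in E$ have norm $1$, and put $F_t(u)=f(w(t,u))$. The vector $\nu=B^2\Pi^+\dot e$ lies in the range of $\Pi^+$ and has length $B$. Moreover $\nu-\dot e$ lies in $T_wS_t$ and has length at most $B$. Since $\partial_tw=u_0\dot e$,
$$|\partial_tF_t|\le B\,(|\nabla F_t|+h).$$

Let $K=2^{5D+r}$ and $B_t=\|B(t,\cdot)\|_{L^{2D}(S^q)}$. The set where $B>(2K)^{1/(2D)}B_t$ has measure at most $1/(2K)$. As $\partial_tF_t\in\mathcal P_D(S^q)$, (12) shows that this set carries at most half of $\|\partial_tF_t\|_2^2$. We also have $(2K)^{1/(2D)}\le C$ and $\|\nabla F_t\|_2^2\le D(D+q-1)\|F_t\|_2^2$. Therefore
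$$\|\partial_tF_t\|_2\le CB_t\big(D\|F_t\|_2+\|h(t,\cdot)\|_2\big).$$

Define $X\ge1$ and $H\ge0$ by
$$X^{2D}=\operatorname*{avg}_tB_t^{2D},\qquad H^2=\operatorname*{avg}_t\|h(t,\cdot)\|_2^2 .$$
Neither depends on $f$. Gronwall's inequality, Cauchy–Schwarz and (12) give
$$\sup_{S^+}|f|\le e^{CDX}\big(\|f\|_{L^2(S)}+H\big).\tag{15}$$

*Choice of $S$.* By (13), (14) and Markov's inequality, each of the following four conditions on $e_0,\dots,e_q$ fails with probability at most $1/5$: (i), (ii),
$$\mathbb E[X^{2D}\mid e_0,\dots,e_q]\le5e^{r/2},\qquad\mathbb E[H^2\mid e_0,\dots,e_q]\le5(q+1)N\delta^2 .$$
Fix $e_0,\dots,e_q$ satisfying all four.

Draw $w'\sim\sigma$, and let $e_{q+1}$ be its normalized component orthogonal to $e_0,\dots,e_q$. This gives $e_{q+1}$ the correct conditional law, and $w'\in S^+$. For $C$ large, Markov's inequality shows that each of the events $X>C$ and $H>C^D\delta$ has probability at most $9^{-D}/8$.

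Hypercontractivity on the sphere [22] gives $\|f\|_4\le3^{D/2}\|f\|_2$. By the Paley–Zygmund inequality, $|f(w')|\ge1/2$ with probability at least $9^{-D}/2$. So for each unit $f\in E$ there is a $w'$ with $|f(w')|\ge1/2$, $X\le C$ and $H\le C^D\delta$. Now (15) gives (iii). ∎

**Passing to complex coordinates.** Identify $S$ with $S^\ell$, where $\ell\le q$. We may assume that $C^D\delta\le1/2$ in (iii), since otherwise we are done. Applying (iii) to real and imaginary parts gives
$$\sup_S|a\cdot\Phi|\ge C^{-D}|a|\qquad(a\in\mathbb C^N).\tag{16}$$
By (i) and (12), $|\Phi|\le C^D$ on $S$. Bernstein's inequality on great circles then gives $\mathrm{sv}_1(J_S\Phi)\le C^D$.

Let $\Delta(w)$ be the sum of the squared minors of order $r+1$ of $J_S\Phi(w)=J_\Phi(w)(I-ww^\top)$. It is a polynomial of degree at most $2(r+1)(D+1)$. It equals the elementary symmetric function of order $r+1$ in the squared singular values, so $\Delta\le C^D\mathrm{sv}_{r+1}^2$. Now (12), the bound $\|\Delta\|_2^2\le\|\Delta\|_\infty\|\Delta\|_1$ and (ii) give
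$$\|\Delta\|_\infty\le C^D\|\Delta\|_1\le C^D\delta^2.\tag{17}$$

For $\zeta\in\mathbb C^\ell$ put
$$g(\zeta)=1+\tfrac14\sum_j\zeta_j^2,\qquad\Psi(\zeta)=\Phi\Big(\frac{2-g(\zeta)}{g(\zeta)},\ \frac\zeta{g(\zeta)}\Big).$$
The argument of $\Phi$ is an inverse stereographic projection. On $\mathbb R^\ell$ it is $1$-Lipschitz, and it maps the real unit ball onto a cap of fixed angular radius. On the complex ball $\mathbb B$ we have $3/4\le|g|\le5/4$.

By (17), each minor of order $r+1$ of $J_\Psi$ is at most $C^D\delta$ on the real unit ball. After multiplication by $g^{(D+1)(r+1)}$, it is a polynomial of degree at most $CD$.

A polynomial $P$ of degree $j$ that is bounded by $1$ on the real unit ball is bounded by $C^j$ on $\mathbb B$, in every dimension. Indeed, $P(\lambda(\operatorname{Re}\zeta+t\operatorname{Im}\zeta)/2)$ is bounded by $1$ for $\lambda,t\in[-1,1]$. Chebyshev's growth bound [23] in each variable then controls its value at $(\lambda,t)=(2,i)$.

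So all these minors are at most $C^D\delta$ on $\mathbb B$, and there are at most $C^D$ of them. Consequently
$$\mathrm{sv}_{r+1}(J_\Psi(\zeta))\le C^D\delta^{1/(r+1)}\qquad(\zeta\in\mathbb B).$$
Choose measurably subspaces $V'(\zeta)$ of codimension at most $r$ on which $J_\Psi(\zeta)$ has norm at most this bound.

**Applying Theorem 3.** For $a\in\mathbb C^N$, the function $P_a=g^D\,a\cdot\Psi$ is a polynomial of degree at most $2D$. The supremum of a trigonometric polynomial of degree $D$ is at most $C^D$ times its supremum on a fixed arc [23]. Applying this on great circles through the center of the cap, and using (16), we get
$$\|P_a\|\ge C^{-D}|a| .$$
In particular, the $P_a$ form a space of dimension $N>2\binom{2D+r}r$.

On $\mathbb B$ we have $|\partial_vg/g|\le|v|$. So for $v\in V'(\zeta)$,
$$|\partial_vP_a(\zeta)|\le|v|\big(D|P_a(\zeta)|+C^D\delta^{1/(r+1)}\|P_a\|\big).$$
Theorem 3, with degree $2D$, gives $C^D\delta^{1/(r+1)}\ge C^{-2D}$. Hence $\delta\ge C^{-D}$, after enlarging $C$. ∎

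## Appendix C: Proof of Theorem 1

Constants now depend on $r,p,\kappa$ and $M(2)$.

**Polynomial approximation.** Let $T_Df$ be the Taylor polynomial of $f$ of degree $D$ at the origin. By (1) and Cauchy's estimates on lines, $|f-T_Df|\le\varepsilon_D\|f\|_{\mathcal H}$ on the complex ball of radius $2$. One more Cauchy estimate gives
$$|\langle\nabla(f-T_Df)(x),v\rangle|\le\varepsilon_D\|f\|_{\mathcal H}\qquad(|x|,|v|\le1).$$
In the same way, the representers $k(x_i,\cdot)$ and $z_i$ have norm at most $M(2)$.

Put $P_f=(T_Df)\circ G\in\mathcal P_{pD}(S^d)$. By (3) and the lower bound on the density,
$$\mathcal D_V(P_f)\le\kappa^2\,\mathbb E\langle\nabla T_Df(x),v\rangle^2 .$$
Take $\mathcal E$ from Theorem 2 in degree $pD$. The subspace $\mathcal H_0=\{f\in\mathcal H:P_f\perp\mathcal E\}$ is closed and has codimension at most $N$. For $f\in\mathcal H_0$,
$$\|f\|_{L^2(\mu)}^2\le2\kappa\|P_f\|_{L^2(\sigma)}^2+2\varepsilon_D^2\|f\|_{\mathcal H}^2\le C^D\Big(\mathbb E\langle\nabla f(x),v\rangle^2+\varepsilon_D^2\|f\|_{\mathcal H}^2\Big).\tag{18}$$

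**Sampling.** We use a standard consequence of the operator Bernstein inequality (see, e.g., [24]). Let $\Sigma$ and $\hat\Sigma$ be the population and empirical second-moment operators of $m$ i.i.d. vectors of norm at most $M(2)$ in a separable Hilbert space. Let $t=C\log(m/\beta)/m$. Then with probability at least $1-\beta/2$,
$$\Sigma\preceq2\hat\Sigma+tI,\qquad\hat\Sigma\preceq2\Sigma+tI.\tag{19}$$
We work on the event that (19) holds both for the vectors $z_i$ and for the vectors $k(x_i,\cdot)$.

For the $z_i$, (19) gives $\mathbb E\langle\nabla f(x),v\rangle^2\le(2/m+t)\|f\|_\circ^2$. Combining this with (18), and with (19) for the $k(x_i,\cdot)$, we obtain
$$\frac1m\sum_if(x_i)^2\le\theta\|f\|_\circ^2\quad(f\in\mathcal H_0),\qquad\text{where }\ \theta=C^D\Big(\frac{\log(m/\beta)}m+\varepsilon_D^2\Big).$$
By the min–max principle, the $(N+1)$-th eigenvalue of the empirical second-moment operator of $k^\circ$ is at most $\theta$.

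Now let $f\in\mathcal H$ be arbitrary, and let $g$ be its projection onto $\mathcal F_N$ in the warped inner product. Then
$$\frac1m\sum_i(f-g)(x_i)^2\le\theta\|f\|_\circ^2,\qquad\|f-g\|_{\mathcal H}\le\|f-g\|_\circ\le\|f\|_\circ .$$
A last use of (19) gives $\|f-g\|_{L^2(\mu)}^2\le(2\theta+t)\|f\|_\circ^2$. ∎

## Appendix D: Proof of Theorem 4

We use the Varshamov–Gilbert bound and Fano's inequality [25]. For $\pm1$ labels with regression functions $f,f'$ bounded by $1/2$, the Kullback–Leibler divergence of $n$ examples is at most $Cn\|f-f'\|_2^2$.

**(a)** Here constants may depend on $d,r,s$. Let $V(x)$ consist of the tangent vectors whose first $r$ coordinates vanish. Any function whose restriction to $S^d$ depends only on $x_1,\dots,x_r$ is invariant. These coordinates have a density bounded below on a small fixed cube.

Divide this cube into $K^r$ cells. In each cell place a bump of height $1$ and Lipschitz constant $O(K)$. The Varshamov–Gilbert bound gives $2^{K^r/8}$ sums of bumps with pairwise $L^2$ distance at least $3c_1$, for a constant $0<c_1\le1$.

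By Jackson's theorem, each sum is within $c_1$ of a polynomial of degree $D\le CK$, uniformly on $[-1,1]^r$. Multiply these polynomials by $4\sqrt\epsilon/c_1$. They are now $4\sqrt\epsilon$-separated and bounded by $C\sqrt\epsilon\le1/2$. Their coefficients are at most $C^D\sqrt\epsilon$.

On the sphere, such a polynomial $P$ agrees with $e^{(1-|x|^2)/2s^2}P(x)$. By (2), this function has squared RKHS norm at most $\epsilon(CD)^D$. This is at most $R^2$ for a choice of $K$ of order $L/\log L$.

An estimator of risk $\epsilon$ identifies the true polynomial with probability at least $3/4$. Fano's inequality then forces $n\epsilon\ge cK^r$.

**A family for (b) and (c).** Given a large integer $K$, put $j=\lceil\sqrt{\log K}\rceil$ and $d+1=\lceil jK^{1/j}\rceil$. Then $d=K^{o(1)}$ and $\binom{d+1}j\ge K$.

Choose $K$ basis functions $\phi_1,\dots,\phi_K$ from (2) whose monomials are multilinear of degree $j$. They are orthonormal in $\mathcal H$ and orthogonal in $L^2(\sigma)$. Their common squared $L^2$ norm is
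$$\theta=e^{-1/s^2}s^{-2j}\prod_{i=0}^{j-1}(d+1+2i)^{-1}=K^{-1-o(1)}.$$
Also $\theta\le1/K$, because $\sum_i\phi_i(x)^2\le k(x,x)=1$.

Every $f\in\mathcal H$ is invariant for the $1$-field $V_f(x)=T_xS^d\cap\nabla f(x)^\perp$.

**(b)** Choose $K=m^{1+o(1)}$ with $K\ge2m(d+2)$. Let $f=\sum_ia_i\phi_i$ with independent standard Gaussian coefficients, and let $V=V_f$.

Reveal to the procedure the full gradients $\nabla f(x_i)$. They determine the subspaces $V(x_i)$, and they amount to at most $m(d+1)$ linear measurements of $a$. Conditionally on them, $a$ is a known vector plus a standard Gaussian on a subspace of dimension at least $K-m(d+1)$.

Projection onto a space of dimension $m$ removes at most $m\theta$ from the trace of the conditional covariance of $f$ in $L^2$. Therefore
$$\mathbb E\inf_{g\in\mathcal F}\|f-g\|_2^2\ge\theta\big(K-m(d+2)\big)\ge\tfrac\theta2\,\mathbb E\|f\|_{\mathcal H}^2 .$$
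So some $f\ne0$ attains the ratio $\theta/2=m^{-1-o(1)}$.

**(c)** The functions $\frac1{2\sqrt K}\sum_i\pm\phi_i$ have RKHS norm $1/2$, and hence are bounded by $1/2$. The Varshamov–Gilbert bound gives $2^{K/8}$ of them with squared distances in $[\theta/8,\theta]$.

The pairwise divergences are at most $Cn/K$. Take $K=\lceil C'\sqrt n\rceil$ with $C'$ large. Fano's inequality gives risk at least $c\theta=n^{-1/2-o(1)}$.

**(d)** Pack $K\asymp h^{-d}$ disjoint caps of radius $h$ into $S^d$. Inside each cap, away from its center, let $V(x)$ be the orthogonal complement of the radial direction. Elsewhere let $V(x)=T_xS^d$.

In each cap place a smooth radial bump of width $h$ and height $ch^\alpha$. Every sum of these bumps is invariant, and for small $c$ it lies in the unit ball of $H^\alpha$.

The Varshamov–Gilbert bound gives $2^{K/8}$ such sums whose squared distances are of order $h^{2\alpha}$. Take $h$ to be a small multiple of $n^{-1/(2\alpha+d)}$. Then the divergences are a small fraction of $K$, and Fano's inequality gives the claim. ∎
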